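# Generalized Matrix and Tensor Regression from the Fewest Rows, Columns and Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized matrix regression (GMR) fits the core $X$ of an approximation $A\approx CXR$. Ye, Wang, Zhang and Zhang showed that sampling sizes of order $\epsilon^{-1/2}$ give a $(1+\epsilon)$-relative error when an instance parameter $\rho$ is large. We ask how many rows and columns must be read when nothing is assumed about $A$, and we answer the question for tensors of every fixed order $d$. Suppose the factors have ranks $c_1\le\dots\le c_d$, and a query fixes $p$ indices and reveals the remaining subarray. Then the query complexity is

$$\Theta\Big(\min_{p\le k\le d}\,(c_1\cdots c_k/\epsilon)^{p/k}\Big).$$

For equal ranks $c$, a matrix needs $\Theta(c\,\epsilon^{-1/2})$ rows and columns, and a third-order tensor needs $\Theta(c^2\epsilon^{-2/3})$ fibers. The earlier worst-case bounds are linear in $1/\epsilon$. One non-adaptive algorithm attains the bound for all $p$ at once, and the lower bound holds for adaptive algorithms. We also determine, up to logarithms, the complexity when each type of query has its own price. We apply the results to kernel approximation and Tucker decomposition.

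## 1 Introduction

Large matrices and tensors are often approximated in two steps. One first chooses a factor for each mode, and then fits a small core. For matrices, the second step is the generalized matrix regression (GMR) problem

$$\min_X\|A-CXR\|_F,\qquad A\in\mathbb R^{m\times n},\ C\in\mathbb R^{m\times c},\ R\in\mathbb R^{r\times n}. \tag{1.1}$$

Its solution $C^\dagger AR^\dagger$ generally depends on every entry of $A$.

Ye et al. (2019) solve (1.1) on a sampled $s_c\times s_r$ submatrix. They obtain a $(1+\epsilon)$-relative error with

$$s_c=O\Big(\max\Big\{\frac{c}{\sqrt\epsilon},\frac{c}{\epsilon\rho^2}\Big\}+c\log c\Big),\qquad 
\rho=\frac{\|A-CC^\dagger AR^\dagger R\|_F}{\|(I-CC^\dagger)AR^\dagger R\|_F+\|CC^\dagger A(I-R^\dagger R)\|_F},$$

and similarly for $s_r$. For large $\rho$, this beats the $1/\epsilon$ rate of least squares. However, $\rho$ is unknown to the algorithm and may be a constant.

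Is the exponent $1/2$ a feature of favorable inputs, or of the problem itself? We make this precise by asking how many rows and columns of an arbitrary $A$ one has to read, and how many slices or fibers of an arbitrary tensor. These counts are the relevant cost when one simulation or storage access produces a whole column or fiber.

It turns out that the exponent belongs to the problem, although no method confined to a sampled submatrix attains it. Let $U$ and $V$ be orthonormal bases for the ranges of $C$ and $R^T$. Let $G_1$ and $G_2$ be independent sampled versions of $U^T$ and $V^T$. Then

$$G_1AV+U^TAG_2^T-G_1AG_2^T=U^TAV-(U^T-G_1)\,A\,(V^T-G_2)^T. \tag{1.2}$$

The left side uses only the sampled rows and columns, and its error is a product of two sampling errors.

The same identity does not settle the tensor problem. Its expansion contains whole hyperplanes, which cannot be bought with a few fibers. A lower bound must also handle adaptive queries that crowd into a few planes and create many intersections. We overcome the first difficulty by a recursion with fresh samples in every slice. We overcome the second by replacing crowded groups of queries with larger slices.

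Our contributions are as follows.

1. We give a non-adaptive algorithm for tensors of order $d$. It reads $O(c_1\cdots c_d/\epsilon)$ entries. For every $p$, these entries lie in $O(q_p)$ subarrays with $p$ fixed indices, where $q_p=\min_{k\ge p}(c_1\cdots c_k/\epsilon)^{p/k}$ (Theorem 1).
2. We prove that each of these $d$ counts is optimal, even for adaptive algorithms that mix query types (Theorem 2).
3. We determine the optimal cost, up to logarithms, under arbitrary prices for the query types. If only some types are allowed, the exponent of $1/\epsilon$ is the reciprocal of a fractional vertex cover number (Theorem 3).
4. We compute a symmetric positive semi-definite (SPSD) core of a kernel matrix from $O(c/\sqrt\epsilon)$ columns, with no dependence on $\rho$. This is optimal among SPSD inputs (Theorem 4).

**More Related Literature.** Least squares with $D$ unknowns can be solved from $O(D/\epsilon)$ responses, and this is optimal (Chen and Price, 2019; see also Dolbeault and Chkifa, 2024). So the entry count, which is the case $p=d$, is known. Applying those methods to $p$ modes gives $O(c_1\cdots c_p/\epsilon)$ queries. We know of no better published worst-case bound for $p<d$. Fast algorithms for the tensor problem, also called Kronecker regression, are due to Diao et al. (2019) and Fahrbach et al. (2022).

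Identity (1.2) is a Boolean sum in the sense of Gordon (1971). Its closest statistical precedent is Klusowski and Wu (2018), who count the edges of a graph from sampled rows of the adjacency matrix. They give doubly sampled edges a negative weight and prove minimax optimality. That is a scalar, symmetric instance of the cancellation in (1.2). Ebeida et al. (2014) average integrals over random axis-parallel flats, which keeps the Monte Carlo exponent. Amsel et al. (2025) obtain square-root savings for structured approximation from two-sided matrix-vector products. In that stronger model, GMR is solved exactly by $\min\{c,r\}$ queries.

The upper bound of Theorem 3 uses the sparse grids of Smolyak (1963), as in multi-index Monte Carlo (Haji-Ali et al., 2016). Our lower bound uses a Gaussian random-effects model. Its counting step is in the spirit of Loomis and Whitney (1949) and of the heavy–light splitting of Alon et al. (1997).

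## 2 Preliminary

Section 2.1 states the tensor problem, Section 2.2 defines the query model, and Section 2.3 collects the sketches we use.

### 2.1 Notation

Throughout, $0<\epsilon<1$, and implied constants depend only on $d$. Let $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$ we write $a_S=\prod_{j\in S}a_j$ for numbers and $M_S=\bigotimes_{j\in S}M_j$ for matrices. For a multi-index $x$, $x_S$ is its restriction to $S$. Tensors are identified with vectors, and each Kronecker factor acts on its own mode. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm.

Let $A\in\mathbb R^{n_1\times\dots\times n_d}$. Only the ranges of the given factors matter. We therefore replace them by orthonormal bases $U_j\in\mathbb R^{n_j\times c_j}$, ordered so that $1\le c_1\le\dots\le c_d$. Put

$$U=U_{[d]},\qquad D=c_{[d]},\qquad X^\star=U^TA,\qquad \mathrm{opt}=\|A-UX^\star\|.$$

Every core $X$ satisfies

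$$\|A-UX\|^2=\mathrm{opt}^2+\|X-X^\star\|^2. \tag{2.1}$$

An algorithm *succeeds* if its output satisfies $\|A-UX\|\le(1+\epsilon)\,\mathrm{opt}$. The case $d=2$ is GMR.

### 2.2 Cost of Reading the Input

A *slice of shape* $S\neq\emptyset$ is the set of entries with a prescribed value of $x_S$. We call it a *$p$-slice* if $|S|=p$. Thus the rows and columns of a matrix are 1-slices, fibers are $(d-1)$-slices, and entries are $d$-slices. A query reveals one slice. The factors are known in full.

A real vector $\sigma$ is *feasible* if $\sigma_j\ge c_j$ for all $j$ and $\prod_j(\sigma_j/c_j)\le1/\epsilon$. We will mostly use the following feasible vector. Let $s>c_1$ solve $\prod_j\max\{1,s/c_j\}=1/\epsilon$, and set

$$s_j=\max\{s,c_j\},\qquad q_p=s_1\cdots s_p. \tag{2.2}$$

Then

$$q_p=\min_{p\le k\le d}\,(c_1\cdots c_k/\epsilon)^{p/k}. \tag{2.3}$$

Indeed, the $s_j$ are nondecreasing, so $q_p^{1/p}\le q_k^{1/k}\le(c_1\cdots c_k/\epsilon)^{1/k}$ for $k\ge p$. Both inequalities are equalities when $k=\max\{p,\#\{j:c_j\le s\}\}$.

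### 2.3 Matrix Sketching

Let $u_{j,i}^T$ be row $i$ of $U_j$, and let $\lambda_{j,i}=\|u_{j,i}\|^2/c_j$ be the leverage score distribution. A *leverage sketch of size $N$* draws $i_1,\dots,i_N$ independently from $\lambda_j$ and forms

$$G_j=\frac1N\sum_{a=1}^N\frac{u_{j,i_a}e_{i_a}^T}{\lambda_{j,i_a}}\in\mathbb R^{c_j\times n_j}.$$

**Lemma 1.**

(a) $\mathbb E\,G_j=U_j^T$ and $\mathbb E\,(G_j-U_j^T)^T(G_j-U_j^T)\preceq(c_j/N)I$.

(b) From $U_j$ one can draw, in polynomial time, a matrix $W_j\in\mathbb R^{c_j\times n_j}$ with at most $4c_j$ nonzero columns such that $W_jU_j=I$ and $\mathbb E\,W_j^TW_j\preceq5I$.

(c) If the $M_j$ are independent and $\mathbb E\,M_j^TM_j\preceq a_jI$, then $\mathbb E\|M_SB\|^2\le a_S\|B\|^2$ for every fixed tensor $B$ with modes $S$.

Part (b) is a consequence of a theorem of Dolbeault and Chkifa (2024). The details are in Appendix A.

## 3 Generalized Regression from Few Slices

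Algorithm 1 first computes a constant-factor solution $X_0$. It then estimates the core of the residual by the recursive procedure Cross. We write $\bar s_j=\lceil s_j\rceil$, and $B_y$ denotes the slice of $B$ on which $x_S=y$.

> **Algorithm 1: Recursive cross regression.**
>
> 1. **Input:** access to $A$, bases $U_1,\dots,U_d$, and $\epsilon$.
> 2. Compute $s_1,\dots,s_d$ from (2.2), and draw independent $W_1,\dots,W_d$.
> 3. Compute $X_0=W_{[d]}A$.
> 4. **Output:** $\tilde X=X_0+\mathrm{Cross}([d],\,A-UX_0)$.
>
> **Procedure** $\mathrm{Cross}(J,B)$, for a tensor $B$ with modes $J$.
>
> 1. If $J=\emptyset$, read and return the scalar $B$.
> 2. Let $J_0$ be the set of $j\in J$ for which $s_j$ is smallest.
> 3. For each $j\in J_0$, draw $i_{j,1},\dots,i_{j,\bar s_j}$ independently from $\lambda_j$.
> 4. For each nonempty $S\subseteq J_0$ and each $a\in\prod_{j\in S}[\bar s_j]$, put $y(a)=(i_{j,a_j})_{j\in S}$. Compute $Y_{S,a}=\mathrm{Cross}(J\setminus S,\,B_{y(a)})$, using fresh randomness in each call.
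> 5. With $w_y=\bigotimes_{j\in S}(u_{j,y_j}/\lambda_{j,y_j})$, return
> $$\sum_{\emptyset\ne S\subseteq J_0}\frac{(-1)^{|S|+1}}{\bar s_S}\sum_a w_{y(a)}\otimes Y_{S,a}.$$

To see why the recursion helps, take $d=3$ and $c_j=1$, with $s$ samples per mode. The Boolean sum has relative variance $s^{-3}$, but it needs the means of $3s$ planes. Applying (1.2) inside one plane costs $O(s)$ fibers and gives variance $O(s^{-2})$. These errors are independent across planes, so averaging $s$ of them restores $O(s^{-3})$. The total is $O(s^2)$ fibers.

### 3.1 Error Analysis and Computation Complexity

Let $F_0=1$ and $F_k=\sum_{i=1}^k\binom kiF_{k-i}$ be the ordered Bell numbers. In particular $F_2=3$ and $F_3=13$.

**Theorem 1.** *For every $A$, the output of Algorithm 1 satisfies $\mathbb E\tilde X=X^\star$ and*

$$\mathbb E\|A-U\tilde X\|^2\le\big(1+(5^d+1)F_d\,\epsilon\big)\,\mathrm{opt}^2.$$

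*The positions it reads do not depend on $A$. For every $p\in[d]$, they are covered by at most $(4^p+2^pF_d)\,q_p$ $p$-slices. After polynomial-time preprocessing of the individual factors, the algorithm takes $O(c_dD/\epsilon)$ operations.*

**Remark 1.** Run the algorithm with $\epsilon/(10(5^d+1)F_d)$ in place of $\epsilon$. By (2.1) and Markov's inequality, it succeeds with probability at least $0.95$. By (2.3), all costs change by a constant factor.

### 3.2 Lower Bound

**Theorem 2.** *There is $\kappa=\kappa(d)>0$ with the following property. Let $\sigma$ be feasible and let $n_j\ge4d\sigma_j$ for all $j$. Then there are factors $U_1,\dots,U_d$ such that every randomized adaptive algorithm whose query shapes $S_1,S_2,\dots$ always satisfy*

$$\sum_i\frac1{\sigma_{S_i}}\le\kappa \tag{3.1}$$

*fails with probability at least $3/4$ on some $A$.*

Take $\sigma=(s_1,\dots,s_d)$. A $p$-slice then contributes at most $1/q_p$ to (3.1). Hence an algorithm limited to $N_p$ $p$-slices for each $p$ needs $\sum_pN_p/q_p>\kappa$. Together with Theorem 1, this shows that **the query complexity for $p$-slices is $\Theta(q_p)$** whenever $n_j\ge4ds_j$ for all $j$.

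**Remark 2.** The restriction on the dimensions is mild. Suppose all $c_j=c$ and all $n_j=n\ge4dc$. Taking $\sigma_j=\min\{s,n/(4d)\}$ shows that the complexity is $\Theta(\min\{n,\,c\,\epsilon^{-1/d}\}^p)$ for every $\epsilon$.

For matrices we obtain the answer to the opening question.

**Corollary 1.** *Consider (1.1) with factors of ranks $c$ and $r$, where $m\ge8c/\epsilon$ and $n\ge8r/\epsilon$. The number of rows and columns needed in the worst case is*

$$\Theta\big(\min\{c/\epsilon,\ r/\epsilon,\ \sqrt{cr/\epsilon}\}\big),$$

*and only $O(cr/\epsilon)$ of their entries need to be read. A method that reads only an $s_c\times s_r$ submatrix needs $s_c=\Omega(c/\epsilon)$ and $s_r=\Omega(r/\epsilon)$.*

*Proof.* The first claim is the case $d=2$ of Theorems 1 and 2. A submatrix method can be simulated by $s_c$ row queries, so Theorem 2 with $\sigma=(c/\epsilon,r)$ bounds $s_c$. The bound on $s_r$ is symmetric. ∎

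Thus $\rho$ cannot be removed from the sampling bound of Ye et al. (2019) by a better analysis, a better sampling distribution or a better solver for the submatrix.

### 3.3 Extensions

Some shapes may be cheaper than others, and some may be unavailable. Let a query of shape $S$ have price $\pi_S\in(0,\infty]$, with at least one price finite. Define

$$\Phi=\max_{\sigma\ \mathrm{feasible}}\ \min_{S\ne\emptyset}\ \pi_S\,\sigma_S.$$

**Theorem 3.** *There is a non-adaptive algorithm of total price $O(\Phi\log^{3d-2}(e/\epsilon))$ that succeeds with probability at least $0.95$ on every input. If $n_j\ge4dc_j/\epsilon$ for all $j$, then every adaptive algorithm of total price at most $\kappa\Phi$ fails with probability at least $3/4$ on some instance.*

**Remark 3.** Suppose the shapes in a family $\mathcal E$ cost $1$ and all others are forbidden. For fixed ranks, taking logarithms in the definition of $\Phi$ shows that $\Phi$ is of order $\epsilon^{-1/\tau}$, where

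$$\tau=\min\Big\{\sum_jz_j:\ z\ge0,\ \sum_{j\in S}z_j\ge1\text{ for all }S\in\mathcal E\Big\}$$

is the fractional vertex cover number of $\mathcal E$. The three fiber directions of a third-order tensor form a triangle, with $\tau=3/2$. Any two directions have $\tau=1$. So all three directions are needed to improve on $1/\epsilon$.

## 4 Application to SPSD Matrix Approximation

Let $K\in\mathbb R^{n\times n}$ be SPSD, and let $C\in\mathbb R^{n\times c}$ be a given matrix of rank $c$. We seek an SPSD core $X_+$ with

$$\|K-CX_+C^T\|_F\le(1+\epsilon)\min_X\|K-CXC^T\|_F. \tag{4.1}$$

### 4.1 An SPSD Core from Few Columns

Let $Q$ be an orthonormal basis for the range of $C$. Run Algorithm 1 on $K$ with $U_1=U_2=Q$, rescaled as in Remark 1. Return

$$X_+=C^\dagger Q\,\Pi_+(\tilde X)\,Q^T(C^\dagger)^T,$$

where $\Pi_+$ is the Frobenius projection onto the SPSD cone. Ye et al. (2019) also finish with such a projection. We perform it in the orthonormal basis, where the distance between cores equals the distance between the approximations.

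**Theorem 4.** *With probability at least $0.95$, $X_+$ satisfies (4.1). It is computed from $O(c^2/\epsilon)$ entries lying in $O(c/\sqrt\epsilon)$ columns of $K$.*

*Conversely, let $c$ be even and $n\ge9c/\sqrt\epsilon$. There is a matrix $C$ for which achieving (4.1) with probability $1/2$ on all SPSD inputs requires $\Omega(c/\sqrt\epsilon)$ adaptive column queries. With entry queries, it requires $\Omega(c^2/\epsilon)$.*

### 4.2 Comparison with Previous Work

Table 1 lists what each method reads beyond $C$. The upper bounds apply in particular when $C$ consists of columns of $K$. Our lower bound concerns a general given $C$.

**Table 1.** Cost of fitting an SPSD core, up to constants and, for earlier work, logarithms.

| Method | Columns | Entries |
|---|---|---|
| Wang et al. (2016) | $c\sqrt{n/\epsilon}$ | $nc^2/\epsilon$ |
| Ye et al. (2019) | $c\max\{\epsilon^{-1/2},\epsilon^{-1}\rho^{-2}\}$ | $c^2\max\{\epsilon^{-1},\epsilon^{-2}\rho^{-4}\}$ |
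| Theorem 4 | $c\,\epsilon^{-1/2}$ | $c^2/\epsilon$ |

The entry count alone also follows from Chen and Price (2019). Theorem 4 achieves it together with the optimal number of columns.

## 5 Application in Tucker Decomposition

### 5.1 Fitting the Core

The problem of Section 2.1 is the core update of a Tucker decomposition. For multilinear rank $(c,\dots,c)$, Algorithm 1 performs this update from $O(c^{d-1}\epsilon^{-(d-1)/d})$ fibers, or from $O(c\,\epsilon^{-1/d})$ hyperplanes. It takes $O(c^{d+1}/\epsilon)$ operations after preprocessing.

The case $c=1$ with constant factors is the estimation of the mean of a large array. From $N$ $p$-slices, the optimal mean squared error is $\Theta(N^{-d/p})$ times the variance of the entries. For $p<d$ this is faster than the Monte Carlo rate, and it requires no smoothness.

### 5.2 Comparison with Previous Work

**Table 2.** Number of queries for equal ranks $c$. The earlier bound is optimal least squares sampling applied to $p$ modes. The last column is tight.

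| Order | Query | Earlier bound | This paper |
|---|---|---|---|
| $2$ | row or column | $c/\epsilon$ | $c\,\epsilon^{-1/2}$ |
| $3$ | plane | $c/\epsilon$ | $c\,\epsilon^{-1/3}$ |
| $3$ | fiber | $c^2/\epsilon$ | $c^2\epsilon^{-2/3}$ |
| $d$ | $p$-slice | $c^p/\epsilon$ | $c^p\epsilon^{-p/d}$ |

The arithmetic cost also compares well. Sampling a product grid has leading cost $\tilde O(D\epsilon^{-d})$ (Diao et al., 2019). Fahrbach et al. (2022) obtain linear dependence on $1/\epsilon$, with a stated leading cost of $\tilde O(D^{1.626}/\epsilon)$ in the balanced case. Ours is $O(D^{1+1/d}/\epsilon)$ for equal ranks. This comparison is for fixed $d$. Their dependence on $d$ and their preprocessing cost are better than ours.

## 6 Conclusion

The $\epsilon^{-1/2}$ rate for GMR is attainable on every input once rows and columns are used outside their intersection. It is the case $p=1$, $d=2$ of the law $\epsilon^{-p/d}$, and one sampling design is optimal for all $p$. Our results are theoretical and take the factors as given. The constants grow quickly with $d$, and we do not know whether logarithmic factors are necessary in Theorem 3.

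## References

- Alon, N., Yuster, R., and Zwick, U. (1997). Finding and counting given length cycles. *Algorithmica* 17.
- Amsel, N., et al. (2025). Query efficient structured matrix learning. arXiv preprint.
- Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Diao, H., Jayaram, R., Song, Z., Sun, W., and Woodruff, D. (2019). Optimal sketching for Kronecker product regression and low rank approximation. arXiv:1909.13384.
- Dolbeault, M. and Chkifa, M. A. (2024). Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*; arXiv:2306.07435.
- Ebeida, M., et al. (2014). k-d darts: sampling by k-dimensional flat searches. *ACM Trans. Graph.*; arXiv:1302.3917.
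- Fahrbach, M., Fu, G., and Ghadiri, M. (2022). Subquadratic Kronecker regression with applications to tensor decomposition. arXiv:2209.04876.
- Gordon, W. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.* 8.
- Haji-Ali, A.-L., Nobile, F., and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* 132.
- Klusowski, J. and Wu, Y. (2018). Counting motifs with graph sampling. arXiv:1802.07773.
- Loomis, L. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. AMS* 55.
- Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.
- Wang, S., Zhang, Z., and Zhang, T. (2016). Towards more efficient SPSD matrix approximation and CUR matrix decomposition. *JMLR* 17.
- Ye, H., Wang, S., Zhang, Z., and Zhang, T. (2019). Fast generalized matrix regression with applications in machine learning. arXiv:1912.12008.

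## Appendix A. Proof of Theorem 1

We first prove Lemma 1, and then two lemmas about Cross.

*Proof of Lemma 1.* (a) One summand $Y=u_{j,i}e_i^T/\lambda_{j,i}$ satisfies $\mathbb EY=U_j^T$ and

$$\mathbb E\,Y^TY=c_j\sum_{i:\lambda_{j,i}>0}e_ie_i^T\preceq c_jI.$$

Centering and averaging $N$ independent copies gives the claim.

(b) If $c_j=1$, a leverage sketch of size one has the required properties. For $c_j\ge2$ we use Theorem 1.1, Eq. (2), of Dolbeault and Chkifa (2024), with their parameter $\kappa$ set to zero. For a $c$-dimensional subspace of $L^2$ and $N\ge c$, their algorithm draws $N$ points and weights depending only on the subspace. The weighted least squares fit $\tilde f$ of any $f$ is then unique and satisfies

$$\mathbb E\|f-\tilde f\|^2\le\Big(1+\big(1-\sqrt{(c-1)/N}\big)^{-2}\Big)\|f-Pf\|^2,$$

where $P$ is the orthogonal projector onto the subspace.

Take $N=4c_j$ and write $\tilde f=U_jW_jf$. Then $W_jU_j=I$. For $g=f-Pf$, Pythagoras gives $\mathbb E\|W_jg\|^2\le4\|g\|^2$. By the Minkowski and Cauchy–Schwarz inequalities,

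$$\mathbb E\|W_jf\|^2\le(\|Pf\|+2\|g\|)^2\le5\|f\|^2.$$

(c) By independence, $\mathbb E\,M_S^TM_S=\bigotimes_{j\in S}\mathbb E\,M_j^TM_j\preceq a_SI$. ∎

Put $\theta_j=c_j/s_j$, so that $\theta_{[d]}=\epsilon$.

**Lemma 2.** *For every fixed $B$, $\mathrm{Cross}(J,B)$ has mean $U_J^TB$, and*

$$\mathbb E\|\mathrm{Cross}(J,B)-U_J^TB\|^2\le F_{|J|}\,\theta_J\|B\|^2.$$

*Proof.* We use induction on $|J|$. For $J=\emptyset$ the error is zero.

Let $J\neq\emptyset$. Condition on the indices drawn in step 3, and let $G_j$, $j\in J_0$, be the corresponding leverage sketches. The recursive calls are unbiased, so the conditional mean of the output is

$$\sum_{\emptyset\ne S\subseteq J_0}(-1)^{|S|+1}(G_S\otimes U_{J\setminus S}^T)B
=U_J^TB-\Big(\bigotimes_{j\in J_0}(U_j^T-G_j)\otimes U_{J\setminus J_0}^T\Big)B.$$

By Lemma 1(a) and (c), the last term has mean zero and second moment at most $\theta_{J_0}\|B\|^2$. Every $j\in J\setminus J_0$ has $s_j>s$, and hence $s_j=c_j$ and $\theta_j=1$. Therefore $\theta_{J_0}=\theta_J$.

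The recursive calls are conditionally independent, and those with $S=J$ are exact. So the conditional variance is at most

$$\sum_{\emptyset\ne S\subseteq J_0,\ S\ne J}\ \frac{F_{|J\setminus S|}\,\theta_{J\setminus S}}{\bar s_S^{\,2}}\sum_a\|w_{y(a)}\|^2\|B_{y(a)}\|^2.$$

Each $y(a)$ takes the value $y$ with probability $\prod_{j\in S}\lambda_{j,y_j}$, and $\|w_y\|^2=c_S/\prod_{j\in S}\lambda_{j,y_j}$. Hence

$$\mathbb E\,\|w_{y(a)}\|^2\|B_{y(a)}\|^2\le c_S\|B\|^2.$$

There are $\bar s_S$ values of $a$, and $c_S/\bar s_S\le\theta_S$. By the law of total variance, the mean squared error is at most

$$\Big(1+\sum_{\emptyset\ne S\subsetneq J}F_{|J\setminus S|}\Big)\theta_J\|B\|^2=F_{|J|}\,\theta_J\|B\|^2.\qquad∎$$

**Lemma 3.** *Let $1\le p\le|J|$, and let $N(J,p)$ be the product of the $p$ smallest numbers $\bar s_j$, $j\in J$. The entries read by $\mathrm{Cross}(J,B)$ lie in at most $F_{|J|}N(J,p)$ $p$-slices of $B$.*

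*Proof.* We again use induction on $|J|$. Fix a nonempty $S\subseteq J_0$. All its modes have the smallest value of $\bar s_j$ in $J$.

If $|S|\ge p$, choose any $p$ modes of $S$. Their sampled indices define at most $N(J,p)$ slices, and these contain everything read by the calls belonging to $S$.

If $|S|<p$, then a $(p-|S|)$-slice of $B_y$ is a $p$-slice of $B$. By induction, the calls belonging to $S$ are covered by at most

$$\bar s_S\,F_{|J\setminus S|}\,N(J\setminus S,\,p-|S|)=F_{|J\setminus S|}\,N(J,p)$$

slices.

In both cases $F_{|J\setminus S|}N(J,p)$ slices suffice. Summing over $S$ proves the lemma. ∎

*Proof of Theorem 1.* Since $W_{[d]}U=I$, we have $X_0-X^\star=W_{[d]}(A-UX^\star)$. Let $B=A-UX_0$. Lemma 1 and (2.1) give

$$\mathbb E\|B\|^2\le(1+5^d)\,\mathrm{opt}^2. \tag{A.1}$$

Moreover $U^TB=X^\star-X_0$, so $\tilde X-X^\star=\mathrm{Cross}([d],B)-U^TB$. Applying Lemma 2 conditionally on $X_0$ gives unbiasedness and, with (A.1) and (2.1), the error bound.

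All sampling distributions depend only on the factors. The entries used for $X_0$ form a grid with sides at most $4c_j$, which lies in at most $4^pc_1\cdots c_p\le4^pq_p$ $p$-slices. Lemma 3 covers the remaining entries, because $N([d],p)\le2^pq_p$.

For the running time, we precompute alias tables so that each index is drawn in constant time. The residual is never formed. A call with modes $J$ receives it as a slice of $A$ minus $U_JZ$, where $Z$ is a core with modes $J$.

For a fixed $S$, the cores for all recursive calls are obtained by multiplying $Z$, along each $j\in S$, by the sampled rows of $U_j$. The sum over $a$ in step 5 is likewise computed by $|S|$ mode products. Since $c_j\le\bar s_j$, every intermediate array has at most $\bar s_J$ entries, and every product costs $O(c_d\bar s_J)$. The cost of a call therefore satisfies

$$T(J)\le O(c_d\bar s_J)+\sum_{\emptyset\ne S\subseteq J_0}\bar s_S\,T(J\setminus S).$$

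This gives $T([d])=O(c_d\bar s_{[d]})=O(c_dD/\epsilon)$. Computing $X_0$ costs $O(c_dD)$. ∎

## Appendix B. Proof of Theorem 2

The main step constructs a function that vanishes on all queried slices, has a large mean, and is a sum of terms with small coefficients.

**Lemma 4.** *Let $t_j\ge1$, and let $I=I_1\times\dots\times I_d$ with $|I_j|\ge3dt_j$. Let $\mathcal Q$ be a list of slices of $I$, with shapes $S(q)$, such that $\sum_{q\in\mathcal Q}1/t_{S(q)}<1$. Then there are functions $h_S$ on $\prod_{j\in S}I_j$, for $S\subseteq[d]$, such that $h(x)=\sum_Sh_S(x_S)$ satisfies:*

1. *$h$ vanishes on every slice in $\mathcal Q$;*
2. *the mean of $h$ over $I$ is at least $1/2$;*
3. *$\sum_S\sum_yh_S(y)^2\le4^{2^d-1}\,t_{[d]}$.*

*Proof.* Identify a slice with the partial assignment of indices that defines it. For a partial assignment $y$ with domain $S$, define

$$\omega(y)=\sum_{q\in\mathcal Q:\ q\text{ extends }y}\frac1{t_{S(q)}}.$$

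Call $y$ *heavy* if $\omega(y)\ge1/t_S$. Every $q\in\mathcal Q$ is heavy, and the empty assignment is not. Let $\mathcal H_S$ be the set of heavy assignments with domain $S$ that have no heavy proper restriction. Every $q$ extends a member of some $\mathcal H_S$ with $S\neq\emptyset$.

We claim that for $T\subseteq S$ and any assignment $z$ with domain $T$,

$$\#\{y\in\mathcal H_S:\ y\text{ extends }z\}\le t_{S\setminus T}. \tag{B.1}$$

This is clear if $T=S$ or if the set is empty. Otherwise $z$ is a proper restriction of a member of $\mathcal H_S$, so $\omega(z)<1/t_T$. Distinct assignments with domain $S$ are extended by disjoint sets of queries. Hence each $y$ counted in (B.1) contributes its own share of at least $1/t_S$ to $\omega(z)$. This proves (B.1).

Now define

$$h(x)=\prod_{S\ne\emptyset}\big(1-\mathbf 1[x_S\in\mathcal H_S]\big).$$

Property 1 holds because each queried slice is contained in the slice of a member of some $\mathcal H_S$.

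Taking $T=\emptyset$ in (B.1) gives $|\mathcal H_S|\le t_S$. By the union bound, the mean of $h$ is at least

$$1-\sum_{S\ne\emptyset}(3d)^{-|S|}=2-\Big(1+\frac1{3d}\Big)^d\ge2-e^{1/3}>\frac12.$$

This is property 2.

For property 3, expand the product into $2^{2^d-1}$ signed terms. The term belonging to shapes $S_1,\dots,S_k$ is a zero-one function of $x_V$, where $V=S_1\cup\dots\cup S_k$. To count its support, choose $x_{S_1},x_{S_2},\dots$ in turn. By (B.1), the number of choices is at most

$$\prod_{i=1}^k t_{S_i\setminus(S_1\cup\dots\cup S_{i-1})}=t_V\le t_{[d]}.$$

Add this signed term to $h_V$. Each term has a coefficient vector of norm at most $\sqrt{t_{[d]}}$, so the triangle inequality gives property 3. ∎

**The hard instance.** Let $b_j=\lfloor n_j/c_j\rfloor$. Choose $c_j$ disjoint blocks of size $b_j$ in $[n_j]$, and let the columns of $U_j$ be their normalized indicator vectors. The products of blocks form $D$ *cells*, with $\nu=Db_{[d]}$ entries in total. In cell $\alpha$, set

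$$A(x)=\sum_{S\subseteq[d]}g_{\alpha,S}(x_S), \tag{B.2}$$

where all the variables $g_{\alpha,S}(y)$ are independent standard Gaussians. Entries outside the cells are zero. Then $\mathbb E\|A\|^2=2^d\nu$. Also $X^\star_\alpha=\sqrt{b_{[d]}}\,\mu_\alpha$, where $\mu_\alpha$ is the mean of $A$ over cell $\alpha$.

**Lemma 5.** *Let $t_j\ge1$ and $b_j\ge3dt_j$. Suppose the queries of an adaptive algorithm always satisfy $\sum_i1/(c_{S_i}t_{S_i})\le1/2$. Then on input (B.2), with probability at least $0.9$, its output $\hat X$ satisfies*

$$\|\hat X-X^\star\|^2\ge\frac{\beta\nu}{t_{[d]}},\qquad\beta=\frac{4^{-2^d}}{1600}.$$

*Proof.* Fix the internal randomness and condition on the transcript. For any fixed list of queries, the event that the algorithm makes exactly this list is determined by the answers to that list. So the conditional law of the Gaussians is the same as if the list had been fixed in advance.

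Each revealed entry is a linear function of one of the independent vectors $g_\alpha=(g_{\alpha,S}(y))_{S,y}$. These vectors therefore remain independent and Gaussian. The conditional covariance of $g_\alpha$ is the orthogonal projector $\Pi_\alpha$ onto the coefficient vectors whose function vanishes on the revealed entries of cell $\alpha$.

Give each cell the load $\sum1/t_{S_i}$, summed over the queries that meet it. A query of shape $S$ meets at most $D/c_S$ cells, so the loads sum to at most $D/2$. Hence at least $D/2$ cells have load below $1$. Call these cells *good*.

Write $\mu_\alpha=\langle\ell,g_\alpha\rangle$. In a good cell, Lemma 4 provides a coefficient vector $\mathbf h$ in the range of $\Pi_\alpha$. Therefore

$$\operatorname{Var}(\mu_\alpha\mid\text{transcript})=\|\Pi_\alpha\ell\|^2\ge\frac{\langle\ell,\mathbf h\rangle^2}{\|\mathbf h\|^2}\ge\frac{4^{-2^d}}{t_{[d]}}=:v.$$

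The output is determined by the transcript. A Gaussian of variance at least $v$ falls within $\sqrt v/20$ of a prescribed number with probability at most $1/20$. By Markov's inequality, with probability at least $0.9$, at least half of the good cells satisfy $|\hat X_\alpha-X^\star_\alpha|^2\ge b_{[d]}v/400$. Summing over these cells, of which there are at least $D/4$, proves the lemma. ∎

We also need a rescaling fact. Suppose $\sigma_j\ge c_j$ and $M\ge1$. By decreasing the coordinates continuously, we find $\sigma'_j\in[c_j,\sigma_j]$ with

$$\prod_j\frac{\sigma_j'}{c_j}=\max\Big\{1,\ \frac1M\prod_j\frac{\sigma_j}{c_j}\Big\},\qquad\text{and hence}\qquad\sigma_S\le M\sigma'_S\ \text{ for all }S. \tag{B.3}$$

*Proof of Theorem 2.* Let $M=200\cdot2^d/\beta$ and $\kappa=1/(2M)$. Take $\sigma'$ from (B.3) and put $t_j=\sigma'_j/c_j$. Then (3.1) implies $\sum_i1/(c_{S_i}t_{S_i})\le1/2$. Also $b_j\ge4dt_j-1\ge3dt_j$. Since $\sigma$ is feasible, one of two cases holds.

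*Case 1: $t_{[d]}\le1/(M\epsilon)$.* Use the input (B.2). By Lemma 5 and Markov's inequality, with probability at least $0.8$ we have both

$$\|\hat X-X^\star\|^2\ge200\cdot2^d\epsilon\nu\qquad\text{and}\qquad\|A\|^2\le10\cdot2^d\nu. \tag{B.4}$$

By (2.1), success requires $\|\hat X-X^\star\|^2\le3\epsilon\,\mathrm{opt}^2\le3\epsilon\|A\|^2$. This is incompatible with (B.4).

*Case 2: all $t_j=1$.* By the load count in Lemma 5, some cell meets no query. Use the input $A=UZ$ with a standard Gaussian core $Z$. Then $\mathrm{opt}=0$, so success requires guessing the coefficient of that cell exactly. This has probability zero.

In both cases, averaging gives a fixed input on which the algorithm fails with probability at least $3/4$. ∎

## Appendix C. Proof of Theorem 3

*Lower bound.* Let $\sigma$ attain the maximum defining $\Phi$. Then $1/\sigma_S\le\pi_S/\Phi$ for all $S$, and $\sigma_j\le c_j/\epsilon$. A total price of at most $\kappa\Phi$ therefore implies (3.1), and Theorem 2 applies.

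*Upper bound.* A product grid with sides at most $\sigma_j$ can be read at price $\min_S\pi_S\sigma_S$. By (B.3), this price is at most $M\Phi$ whenever $M\ge1$, $\sigma_j\ge c_j$ and $\prod_j(\sigma_j/c_j)\le M/\epsilon$. In particular, $X_0$ can be computed at price $4^d\Phi$. Condition on $X_0$, and let $B=A-UX_0$.

For $j\in[d]$ and $k\ge0$, let $G_{j,k}$ be independent leverage sketches of size $c_j2^k$. Put $\Delta_{j,0}=G_{j,0}$ and $\Delta_{j,k}=G_{j,k}-G_{j,k-1}$ for $k\geq1$. Lemma 1(a) gives $\mathbb E\,\Delta_{j,k}^T\Delta_{j,k}\preceq3\cdot2^{-k}I$.

For $l\in\mathbb Z_{\ge0}^d$, write $|l|=\sum_jl_j$ and $\Delta_l=\bigotimes_j\Delta_{j,l_j}$. By Lemma 1(c),

$$\mathbb E\|\Delta_lB\|^2\le3^d2^{-|l|}\|B\|^2.$$

So $\sum_l\Delta_lB$ converges absolutely in $L^2$. Its partial sum over $\{0,\dots,k\}^d$ equals $(\bigotimes_jG_{j,k})B$, and hence its limit is $U^TB$.

For $L\ge1$, return $\hat X=X_0+\sum_{|l|\le L}\Delta_lB$. Minkowski's inequality gives

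$$\big(\mathbb E\|\hat X-X^\star\|^2\big)^{1/2}\le3^{d/2}\sum_{k>L}(k+1)^{d-1}2^{-k/2}\|B\|=O(L^{d-1}2^{-L/2})\,\|B\|.$$

Choose $2^L$ to be a sufficiently large constant multiple of $\epsilon^{-1}\log^{2d-2}(e/\epsilon)$. Averaging over $X_0$ with (A.1) gives $\mathbb E\|\hat X-X^\star\|^2\le\epsilon\,\mathrm{opt}^2/10$. The algorithm therefore succeeds with probability at least $0.95$.

There are at most $(L+1)^d$ terms. Term $l$ uses a grid with sides at most $c_j2^{l_j+1}$, whose price is at most $2^{L+d}\epsilon\,\Phi$. The total price is $O(\Phi\log^{3d-2}(e/\epsilon))$. ∎

## Appendix D. Proof of Theorem 4

*Upper bound.* The optimal core $Q^TKQ$ is SPSD, and projection onto a closed convex set is nonexpansive. Hence

$$\|\Pi_+(\tilde X)-Q^TKQ\|\le\|\tilde X-Q^TKQ\|.$$

Since $CX_+C^T=Q\,\Pi_+(\tilde X)\,Q^T$, the error bound follows from (2.1) and Theorem 1. Here $q_1=c/\sqrt\epsilon$ and $q_2=c^2/\epsilon$. By symmetry, each row of $K$ can be read as a column.

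*Lower bound.* Use the construction of Appendix B with $d=2$, both ranks $c/2$, both dimensions $\lfloor n/2\rfloor$, and $\sigma_1=\sigma_2=c/(2\sqrt\epsilon)$. The assumption on $n$ gives $\lfloor n/2\rfloor\ge8\sigma_1$.

Discard the indices outside the blocks. Then $A$ is $n_0\times n_0$ with $\nu=n_0^2$, and $U_1=U_2$. In Case 1, define

$$C=\begin{pmatrix}U_1&0\\0&U_1\end{pmatrix},\qquad 
H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}+7\sqrt{n_0}\,I,\qquad K=H+\Lambda CC^T,$$

and pad with zeros to dimension $n$. The constant $\Lambda$ is chosen below.

Let $P=U_1U_1^T$. Multiplying (B.2) by $I-P$ on both sides removes every term except the one with $S=\{1,2\}$. That term is an $n_0\times n_0$ standard Gaussian matrix. Its spectral norm exceeds $2\sqrt{n_0}+z$ with probability at most $e^{-z^2/2}$ (Davidson and Szarek, 2001). Hence $\|(I-P)A(I-P)\|_2\le6\sqrt{n_0}$ with probability at least $1-e^{-8}$.

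On this event the unpadded $H$ is positive definite on the orthogonal complement of the range of $C$. By the Schur complement criterion, $K\succeq0$ for all sufficiently large $\Lambda$. We can therefore fix a deterministic $\Lambda$ for which $K\succeq0$ with probability at least $0.99$.

A column of $K$ is determined by at most one row or column of $A$. An entry of $K$ is determined by at most one entry of $A$. Thus an algorithm limited to $\kappa\sigma_1$ columns of $K$, or to $\kappa\sigma_1^2$ entries, yields an algorithm for $A$ satisfying (3.1). Its estimate of $X^\star$ is the upper right block of its output, because that block of $C^TKC$ equals $U_1^TAU_1$.

On the event (B.4), the excess squared error for $K$ is at least $800\epsilon\nu$. The optimal squared error for $K$ is at most

$$\|H\|^2=2\|A\|^2+98\nu\le178\nu.$$

Since $3\cdot178<800$, inequality (4.1) fails. So with probability at least $0.79$, the input is SPSD and the algorithm fails on it.

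In Case 2, take $A=U_1ZU_1^T$ and omit the term $7\sqrt{n_0}\,I$. For large $\Lambda$, the matrix $K$ is again SPSD with probability at least $0.99$. Its optimal error is zero, and the algorithm fails almost surely.

In either case, some fixed SPSD input has failure probability greater than $1/2$. ∎
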